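# Optimal large deviations of rank correlations in semiparametric Gaussian copulas

Claude

*Autonomous unpublished manuscript*

High-dimensional inference for Gaussian copulas rests on tail bounds for rank correlations. Ranks are known to match the Pearson correlation of the latent normal sample for deviations that tend to zero. We show that they also match it for deviations of any fixed size. An explicit rank correlation, obtained from Spearman's by optimizing the spacings of the scores, has the optimal large deviation rate at every value of the correlation. The Spearman, Kendall and normal scores coefficients do not. It follows that normal margins are least favourable globally, and not only locally. Thresholding the new coefficient attains the sharp boundary for support recovery, in dimensions as large as $\exp(cn\log n)$. With three or more variables, ranks attain the oracle rate function up to a level that depends only on the extreme eigenvalues, and no estimator attains it at all levels.

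**Keywords and phrases:** Correlation matrix, Gaussian copula, Large deviations, Least favourable margins, Rank correlation, Support recovery.

## 1. INTRODUCTION

A method that screens all pairs among $p$ variables must survive the worst of about $p^2/2$ estimation errors. Its performance is therefore governed by the far tail of the correlation estimate. When the margins are unknown, that estimate is computed from ranks, usually under the following model.

> *The semiparametric Gaussian copula model:* there are unknown strictly increasing functions $f_1,\dots,f_p$ and a correlation matrix $\Sigma$ such that
> $$(f_1(X_1),\dots,f_p(X_p))'\sim N_p(0,\Sigma).\tag{1}$$

We observe $n\ge3$ independent copies of $X$. The *oracle* is the Pearson correlation matrix of the latent normal sample.

Xue and Zou [21] proved that thresholding transformed Spearman correlations is rate optimal for sparse $\Sigma$ and recovers its support. As in [16], the analysis uses a Hoeffding-type inequality, which in [21] bounds the probability of an error $\varepsilon$ by $2\exp\{-n\varepsilon^2/(50\pi^2)\}$. They emphasize that their theory reaches $\log p=o(n)$, and they attribute the oracle's advantage in simulations to information discarded by ranking. This raises two questions.

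1. How small can the probability of an error of a given size be when the margins are unknown?
2. Can ranks attain that limit, and so match the oracle even when $\log p$ is of order $n$ or larger?

Consider first one pair of variables, and write its latent correlation as $\rho=\tanh\theta$. Put $\psi(t)=\log\cosh t$. On Fisher's scale $\theta$, the oracle errs by more than $t$ with probability $e^{-n\psi(t)+o(n)}$; see [19] or Lemma 4. The next two theorems answer both questions. Theorem 1(a) is Bahadur's bound [1], and Theorem 2 is our main result.

**Theorem 1.**

*(a) Suppose $T_n$ is consistent for $\theta$ under every centred bivariate normal law. Under each such law, for every $t>0$ and either sign,*
$$\liminf n^{-1}\log P\{\pm(T_n-\theta)>t\}\ge-\psi(t).$$

*(b) Let $T_n$ be the Spearman, Kendall or normal scores coefficient. There are $c,C>0$ such that, for every $\theta>0$,*
$$\liminf n^{-1}\log P_\theta(T_n<0)\ge-(1-c)\psi(\theta)-C.$$
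*Thus, for large $\theta$, these coefficients have the wrong sign exponentially more often than the oracle.*

*(c) If $\Theta\ge\log n+2\log\log n$ and $n$ is large, every rank statistic $T_n$ satisfies $\sup_{|\theta|\le\Theta}E_\theta\cosh^{n-1}(T_n-\theta)\ge e^{cn}$.*

**Theorem 2.** *The rank statistics $\hat\theta$ and $\tilde\theta$ of Section 2.2 have the following properties, where $C$ is an absolute constant.*

*(a) If $\Theta>0$ and $\eta=(e^\Theta/n)^{2/5}(\log n)^{3/5}\le1$, then*
$$\sup_{|\theta|\le\Theta}E_\theta\cosh^{n-1}(\hat\theta-\theta)\le e^{Cn\eta}.\tag{2}$$

*(b) Take $\Theta=\log n-2\log\log n$, so that $\eta\to0$. Fix $0<\varepsilon<1$ and $B>0$. For all large $n$, all $t\ge0$ and all $|\theta|\le\min\{\Theta,B(1+t)\}$,*
$$P_\theta(|\tilde\theta-\theta|\ge t)\le C(\cosh t)^{-(1-\varepsilon)n}.\tag{3}$$
*Also, $\sqrt n(\tilde\theta-\theta)\to N(0,1)$ in law for every fixed $\theta$.*

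One rank statistic therefore has the oracle's exponent at all scales. By Theorem 1(c), the range of $\theta$ on which (2) is $e^{o(n)}$ is the largest possible, up to $O(\log\log n)$.

**Corollary 1.** *Let $P_0,P_1$ be bivariate laws obeying (1), with parameters $\theta_0,\theta_1$ and arbitrary margins. For $0<\lambda<1$,*
$$\int dP_0^{\lambda}\,dP_1^{1-\lambda}\le\max_t\ \cosh^{-\lambda}(t-\theta_0)\cosh^{-(1-\lambda)}(t-\theta_1),$$
*with equality for suitable normal margins. In particular, the largest Hellinger affinity is $1/\cosh\{(\theta_1-\theta_0)/2\}$.*

Klaassen and Wellner [14] showed that normal margins are least favourable for alternatives at distance $n^{-1/2}$; see [12, 18] for several variables. Corollary 1 extends this to every distance. The sharpest high-dimensional comparison that we know is due to Zhao [22], who places the normal scores matrix within $C(\log p+\log\log n)/n$ of the oracle, entry by entry. That distance is negligible when $\log p=o(n)$, but the bound is as large as the estimation error when $\log p\asymp n$.

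Large deviations of rank statistics under a distribution-free null hypothesis, and rank tests with the best Bahadur slope, are classical [10, 11, 20]. Under dependence, Borga, Das, Mukherjee and Winkler [4] obtain a large deviation principle whose rate function is an infimum over all margins. Variational formulas for testing against independence on finite alphabets appear in [15]. To our knowledge, no rank statistic was previously known to attain the bound in Theorem 1(a) for all $\theta$ and $t$.

Section 2 proves the lower bounds and constructs the estimator. Section 3 gives the support recovery boundary, and Section 4 treats more than two variables. Section 5 is a short discussion. The technical proofs are in the Appendix.

## 2. MAIN RESULTS

Throughout, $m=n-1$, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are positive constants that may change from line to line. On $[0,\infty)$ the function $\psi$ is convex and superadditive, and $\psi(t)/t^2$ is decreasing. We often use
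$$t-\log2\le\psi(t)\le t^2/2,\qquad x^2\psi(t)\le\psi(xt)\le x\psi(t)\quad(0\le x\le1).$$
Put
$$A_\theta=\begin{pmatrix}\cosh\theta&-\sinh\theta\\-\sinh\theta&\cosh\theta\end{pmatrix}.$$
Then $A_sA_t=A_{s+t}$, the eigenvalues of $A_\theta$ are $e^{\pm\theta}$, and $A_\theta^{-1}$ has correlation $\tanh\theta$. Direct calculation gives
$$\mathrm{KL}\{N(0,A_t^{-1})\,\|\,N(0,\cosh(t-\theta)A_\theta^{-1})\}=\psi(t-\theta).\tag{4}$$

### 2.1 Proof of the lower bounds

(a) Let $t'>t$. By (4) and rescaling, there is a normal law $P'$ with parameter $\theta+t'$ and $\mathrm{KL}(P'\|P)=\psi(t')$. For $\mathcal E=\{T_n>\theta+t\}$, data processing gives $n\psi(t')\ge-P'(\mathcal E)\log P(\mathcal E)-\log2$. Consistency gives $P'(\mathcal E)\to1$. Now let $t'\downarrow t$. The other sign is symmetric.

(b) Put $\varsigma=1/\cosh\theta$. The latent density is at least $e^{-2}/(2\pi\varsigma)$ on $[-\varsigma,\varsigma]^2$. Take the $k$ squares of side $2\varsigma/k$ along the antidiagonal of this square, and assign $\lfloor n/(k+1)\rfloor$ observations to each. They all fall in their assigned squares with probability at least $(c\varsigma/k^2)^{kn/(k+1)}$.

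On this event, all but a fraction $O(1/k)$ of the pairs are discordant. All but a fraction $O(1/k)$ of the observations have two ranks that sum to $n+O(n/k)$. The standardized Spearman and normal scores converge in $L^2(0,1)$ to functions that are odd about $1/2$. Hence all three coefficients are close to $-1$ when $k$ is a large constant and $n$ is large. This proves (b) with $c=1/(k+1)$.

(c) Up to scale, the latent observations are $(Z_i,Z_i\sinh\theta+\xi_i)$, with all $Z_i,\xi_i$ independent standard normal. The two rankings coincide if $\max|\xi_i|<\log n$ and all gaps between the uniform variables $\Phi(Z_i)$ exceed $2\log n/\sinh\theta$. For $\theta\ge\theta_0:=\log n+2\log\log n-1$, this has probability
$$(1-o(1))(1-2m\log n/\sinh\theta)^n=e^{-o(n)}.$$
The $n!$ coinciding rankings are equally likely. On each of them, $T_n$ is at distance at least $1/2$ from $\theta_0$ or from $\theta_0+1$. One of the two expectations is therefore at least $e^{-o(n)}\cosh^m(1/2)$. ∎

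### 2.2 The estimator and the upper bound

For $d$ variables, let $r$ be the $n\times d$ array of column ranks. Let $\mathcal C_r$ be the convex cone of $n\times d$ matrices with column ranks $r$ and zero column sums. The *spacings* of $U\in\mathcal C_r$ are the $dm$ gaps $\Delta_k(U)$ between consecutive sorted entries of its columns. They are linear coordinates on $\mathcal C_r$ and range over $(0,\infty)^{dm}$. Write
$$G(U)=\prod_k\Delta_k(U),\qquad Q_A(U)=\operatorname{tr}(UAU').$$

For $d=2$, with $U$ having columns $u,v$, define
$$D^\pm=\min\Big\{\sum_{i=1}^n(u_i^2+v_i^2\mp2u_iv_i\tanh\Theta):\ U\in\mathcal C_r,\ G(U)\ge1\Big\}.$$
These are convex programs in the spacings, and both optima have $G(U)=1$. Our coefficient is
$$\hat\rho=\coth\Theta\ \frac{D^--D^+}{D^-+D^+},\quad\text{truncated to }[-\tanh\Theta,\tanh\Theta],\tag{5}$$
and $\hat\theta=\operatorname{artanh}\hat\rho$. If all spacings were required to be equal, the ratio in (5) would be Spearman's coefficient. The construction combines the polarization device of [9] with the product of spacings of [7].

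For very small deviations we use normal scores. Let $a_1<\dots<a_n$ be the centred vector that maximizes $G(a)e^{-\|a\|^2/2}$. It is symmetric, has $\|a\|^2=m$, and solves the recursion $(a_{i+1}-a_i)\sum_{k>i}a_k=1$ studied in [17]. Put $V_r=(a_{r_{ij}})$ and $\check R=V_r'V_r/m$. By Lemma 3, $a$ is within $o(\sqrt n)$ of the usual scores $\Phi^{-1}\{i/(n+1)\}$. So $\check R$ differs from the usual normal scores matrix by $o(1)$, uniformly in the data.

For $d=2$, let $\check\rho=\check R_{12}$ and $\delta=\eta^{1/3}$, and define
$$\tilde\theta=\operatorname{median}(\hat\theta-\delta,\ \operatorname{artanh}\check\rho,\ \hat\theta+\delta).$$

*Proof of Theorem 2(a).* Let $D_t(r)=\min\{Q_{A_t}(U):U\in\mathcal C_r,\ G(U)=1\}$, so that $D_{\pm\Theta}=D^\pm\cosh\Theta$. By homogeneity, $G(U)\le\{Q_{A_\theta}(U)/D_\theta\}^m$. Lemma 1 in the Appendix then gives
$$P_\theta(r)\le\{em/(\pi D_\theta(r))\}^m.\tag{6}$$

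For $|t|\le\Theta$ we have $A_t=\alpha_tA_\Theta+\beta_tA_{-\Theta}$, where
$$\alpha_t=\frac{\sinh(\Theta+t)}{\sinh2\Theta},\qquad\beta_t=\frac{\sinh(\Theta-t)}{\sinh2\Theta}$$
lie in $[0,1]$. Hence $D_t\ge\ell_t$, where
$$\ell_t:=\alpha_tD_\Theta+\beta_tD_{-\Theta}=\tfrac12\{(D^-+D^+)\cosh t-\coth\Theta\,(D^--D^+)\sinh t\}.$$
The minimizer of $\ell_t$ on $[-\Theta,\Theta]$ is $\hat\theta$. Since $\ell''=\ell$ and $\ell'_{\hat\theta}\cdot(\theta-\hat\theta)\ge0$,
$$\ell_\theta=\ell_{\hat\theta}\cosh(\theta-\hat\theta)+\ell'_{\hat\theta}\sinh(\theta-\hat\theta)\ge\ell_{\hat\theta}\cosh(\theta-\hat\theta).$$
Together with (6), this yields
$$E_\theta\cosh^m(\hat\theta-\theta)\le\sum_r\{em/(\pi\ell_{\hat\theta}(r))\}^m.$$

Take a grid of $[-\Theta,\Theta]$ that has mesh at most $n^{-1/2}$ and contains both endpoints. It needs only $O(\sqrt n\log n)$ points. If $\hat\theta$ is not an endpoint, then $\ell'_{\hat\theta}=0$. In either case some grid point $t$ has $\ell_t\le e^{1/(2n)}\ell_{\hat\theta}$. It therefore suffices to prove, for each fixed $|t|\le\Theta$,
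$$\sum_r\{em/(\pi\ell_t(r))\}^m\le e^{Cn\eta}.\tag{7}$$
This is the central estimate. It is proved in Section A.1, and Theorem 2(b) is proved in Section A.2. ∎

*Proof of Corollary 1.* Call the maximum $H$, and fix $\Theta>\max_i|\theta_i|$. Pointwise,
$$1\le H^m\cosh^{m\lambda}(\hat\theta-\theta_0)\cosh^{m(1-\lambda)}(\hat\theta-\theta_1).$$
Hölder's inequality and (2) give $(\int dP_0^\lambda dP_1^{1-\lambda})^n\le H^me^{Cn\eta}$. Take $n$th roots and let $n\to\infty$.

For equality, take the maximizing $t$ and $P_i=N(0,\cosh(t-\theta_i)A_{\theta_i}^{-1})$. Jensen's inequality under $N(0,A_t^{-1})$, with (4), shows that the integral is at least $H$. ∎

## 3. THE SHARP BOUNDARY FOR SPARSE RECOVERY

Let $\mathcal H(s,\gamma)$ consist of the laws (1) for which $\Sigma$ has at most $s\ge1$ nonzero entries above the diagonal, each of absolute value at least $\gamma$. Let $\mathcal A$ be the set of their positions. Define
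$$h_1=\operatorname{arcosh}(p^{2/n}),\qquad h_2=\operatorname{arcosh}(s^{1/n}).$$

**Theorem 3.** *Fix $0<\varepsilon<1$ and let $n,p\to\infty$.*

*(a) Suppose $s\le p/4$ and $\operatorname{artanh}\gamma\le(1-\varepsilon)(h_1+h_2)$. Then*
$$\inf_{\hat{\mathcal A}}\sup_{\mathcal H(s,\gamma)}P(\hat{\mathcal A}\ne\mathcal A)\to1.$$
*This holds even if the margins are known to be centred normal with unknown variances.*

*(b) Suppose $p^2s\le n^{(1-\varepsilon)n}$ and $\operatorname{artanh}\gamma\ge(1+\varepsilon)(h_1+h_2)$. With $\tilde\theta_{ij}$ as in Theorem 2(b), put*
$$\hat{\mathcal A}=\{(i,j):i<j,\ |\tilde\theta_{ij}|>(1+\varepsilon/2)h_1\}.$$
*Then $\sup_{\mathcal H(s,\gamma)}P(\hat{\mathcal A}\ne\mathcal A)\to0$.*

The procedure uses neither $s$ nor $\gamma$. When $\log p=o(n)$, the boundary is $\gamma\sim(2\sqrt{\log p}+\sqrt{2\log s})/\sqrt n$. This is the form familiar from the Gaussian sequence model [5], and in this range it can also be reached through [22]. The range $\log p\gtrsim n$ uses Theorem 2(a). For $s=1$ the boundary is $\gamma=(1-p^{-4/n})^{1/2}$, the size of the largest spurious Pearson correlation [6]. By comparison, Theorem 3 of [21] gives no conclusion once $\log p\ge n/(100\pi^2)$.

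**Remark.** Some upper limit on $p$ is necessary for rank methods. Compare $\Sigma=I$ with a matrix that has one nonzero pair, of any fixed size, at a uniformly random position. Under $\Sigma=I$, the $\binom p2$ rank likelihood ratios are pairwise independent, have mean one, and are at most $n!$. Their average has variance at most $n!/\binom p2$. So ranks cannot detect the pair when $p^2/n!\to\infty$. The dimension range in (b) is thus sharp in the exponent whenever $\log s=o(n\log n)$.

## 4. MORE THAN TWO VARIABLES

Fix $d$ variables with nonsingular correlation matrix $\Sigma$. By Cramér's theorem and the contraction principle, the oracle has the rate function
$$\Psi_\Sigma(R)=\min_\Omega\tfrac12\{\operatorname{tr}(\Omega R)-\log\det(\Omega R)-d\}.\tag{8}$$
The minimum is over $\Omega=\Gamma\Sigma^{-1}\Gamma$ with $\Gamma$ positive diagonal, and the level sets of $\Psi_\Sigma$ are compact. The argument for Theorem 1(a) shows that no consistent estimator has a better rate.

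**Theorem 4.**

*(a) For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For every $d$, every $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$, and every closed set $F$ of correlation matrices,*
$$\limsup n^{-1}\log P(\check R\in F)\le-\min\Big\{\inf_F\Psi_\Sigma,\ c_\kappa\Big\}.$$

*(b) For all $0<\varepsilon<1$ and $M>0$ there are trivariate laws $P_0,P_1$ obeying (1), with nonsingular $\Sigma_0,\Sigma_1$, such that their total variation distance is at most $\varepsilon$ and the sets $\{\Psi_{\Sigma_0}\le M\}$ and $\{\Psi_{\Sigma_1}\le M\}$ are disjoint.*

In (b), the oracle can choose the nearer of the two level sets, and it then errs with probability at most $e^{-Mn+o(n)}$. Any test based on the observed data has error probabilities summing to at least $(1-\varepsilon)^n$. Hence no estimator satisfies (a) with a level independent of $\kappa$. Normal margins are globally least favourable for two variables, but not for three.

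## 5. DISCUSSION

For a pair of variables, ranking loses nothing in the exponent of any tail probability. The loss in Theorem 1(b) comes from the choice of coefficient. That proof applies to any coefficient that stays negative when a small fraction of a discordant sample is altered. Full efficiency in the tails is therefore incompatible with this kind of robustness.

We have not optimized the remainder in (2), and we make no claim about small samples. The optimal exponents for $d\ge3$ beyond the level $c_\kappa$ remain open.

## APPENDIX A. TECHNICAL PROOFS

Put $\omega=e/\sqrt{2\pi}>1$. The first lemma is a maximum entropy volume bound, in the spirit of [3].

**Lemma 1.** *Let $A$ be positive definite, and let $A^{-1}$ have correlation matrix $\Sigma$. The function $G(U)e^{-Q_A(U)/2}$ has a unique maximizer $U^*$ on $\mathcal C_r$. It satisfies*
$$\operatorname{tr}(U^*AU')=\sum_k\Delta_k(U)/\Delta_k(U^*)\qquad(U\in\mathcal C_r).\tag{9}$$
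*In particular $Q_A(U^*)=dm$. Moreover,*
$$P_\Sigma(r)\le(\det A)^{m/2}\,\omega^{dm}\,G(U^*)e^{-Q_A(U^*)/2}.$$

*Proof.* The function $Q_A/2-\log G$ is strictly convex in the spacings, and it diverges at the boundary and at infinity. Setting its derivative in the direction $U$ to zero gives (9). Hence
$$\tfrac12Q_A(U)=\tfrac12Q_A(U-U^*)+\sum_k\frac{\Delta_k(U)}{\Delta_k(U^*)}-\frac{dm}2.\tag{10}$$
Rescaling columns preserves ranks, so we may take the latent rows to be $N(0,A^{-1})$. The centred sample then has density $(2\pi)^{-dm/2}(\det A)^{m/2}e^{-Q_A/2}$. Passing to spacings has Jacobian $n^{-d/2}\le1$. Drop the first term on the right of (10) and integrate over $(0,\infty)^{dm}$. ∎

The next lemma attaches disjoint sets of large volume to different rank arrays. The map it uses is modelled on Barthe's transport argument [2], and its injectivity is in the spirit of [8].

**Lemma 2.** *Let $K$ be a positive definite $d\times d$ matrix. Let $N$ satisfy $\|2N-I\|\le1$ and have all diagonal entries equal to $\lambda$. Let $b_1,b_2\in(0,n]$ satisfy*
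$$\|K^{1/2}N\|\le b_1,\qquad\|K^{1/2}(I-N)\|\le b_2.$$
*Let $L\ge1$ and $\eta=(L/n)^{2/5}(\log n)^{3/5}\le1$. For each $r$ choose $U,V\in\mathcal C_r$ with $b_1\|U\|_F$ and $b_2\|V\|_F$ at most $L\sqrt{dn}$, and put $W=UN'+V(I-N)'$. Then, with $C$ depending only on $d$,*
$$\omega^{dm}\sum_rG(U)^\lambda G(V)^{1-\lambda}e^{-Q_K(W)/2}\le(\det K)^{-n/2}e^{Cn\eta}.$$

*Proof. Step 1: a determinant inequality.* We claim that, for positive diagonal matrices $\Gamma_1,\Gamma_2$,
$$\det\{N\Gamma_1+(I-N)\Gamma_2\}\ge(\det\Gamma_1)^\lambda(\det\Gamma_2)^{1-\lambda}.\tag{11}$$
Expanding by columns, the left side equals
$$\sum_{J\subset\{1,\dots,d\}}c_J\prod_{j\in J}(\Gamma_1)_{jj}\prod_{j\notin J}(\Gamma_2)_{jj},\qquad c_J=\det\tfrac12\{I+(2N-I)S_J\}.$$
Here $S_J$ is diagonal, with entries $1$ on $J$ and $-1$ elsewhere. The real matrix $(2N-I)S_J$ is a contraction, so $c_J\ge0$. Multilinearity gives $\sum_Jc_J=1$ and $\sum_{J\ni j}c_J=N_{jj}=\lambda$. The weighted arithmetic–geometric mean inequality now gives (11). We also see that $0\le\lambda\le1$.

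*Step 2: rounding a column.* Let $u_1<\dots<u_n$ and $v_1<\dots<v_n$ be the sorted $j$th columns of $b_1U$ and $b_2V$. Split the indices into maximal blocks on which $\lfloor(u_i+v_i)/\eta\rfloor$ is constant. Both $u$ and $v$ vary by less than $\eta$ on a block.

If there are $k_*$ blocks, then $c\eta^2(k_*-2)^3\le\|u+v\|^2\le4dnL^2$. Therefore
$$k_*\le C(nL^2/\eta^2)^{1/3}=Cn\eta/\log n.\tag{12}$$

Put $\tau=\eta/n$. If block $k$ has $n_k$ indices, running from $i$ to $i'$, define the open interval
$$\mathcal I_k=\big(\tau\lfloor u_i/\tau\rfloor+k\tau,\ \ \tau\lfloor u_{i'}/\tau\rfloor+(k+1)\tau\big).$$
These intervals are disjoint and in increasing order, and $|\mathcal I_k|\ge\max(\tau,u_{i'}-u_i)$. Every point of $\mathcal I_k$ is within $3\eta$ of each of $u_i,\dots,u_{i'}$. Define $\mathcal J_k$ from $v$ in the same way.

The spacings of $u$ inside block $k$ have product at most $\{|\mathcal I_k|/(n_k-1)\}^{n_k-1}$, read as $1$ if $n_k=1$. Since $L\le n$ and $\eta\ge n^{-2/5}$, the spacings between blocks and the numbers $1/|\mathcal I_k|$ are at most $n^C$. Stirling's formula gives
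$$e^nG(u)\le n^{Ck_*}\prod_k|\mathcal I_k|^{n_k}/n_k!.$$
Now use $G(u)=b_1^mG(U_{\cdot j})$, $b_1\le n$ and (12) to obtain
$$\prod_k\frac{(|\mathcal I_k|/b_1)^{n_k}}{n_k!}\ge e^{n-Cn\eta}\,G(U_{\cdot j}).\tag{13}$$
The same bound holds for $\mathcal J_k$, $b_2$ and $V_{\cdot j}$.

Call the list of all these intervals, over all columns, the *code* of $r$. Each endpoint is a multiple of $\tau$ and has at most $n^C$ possible values. By (12), there are at most $e^{Cn\eta}$ codes. It suffices to bound the sum over the arrays $r$ with one given code.

*Step 3: disjoint sets.* For column $j$, let $\varphi_j$ and $\chi_j$ map each interval $(k-1,k)$ affinely and increasingly onto $\mathcal I_k/b_1$ and $\mathcal J_k/b_2$, respectively. Apply these maps coordinatewise, and put
$$T(\xi)=N\varphi(\xi)+(I-N)\chi(\xi).$$
The map $T$ depends only on the code. Any difference $T(\xi)-T(\bar\xi)$ has the form $\{N\Gamma_1+(I-N)\Gamma_2\}(\xi-\bar\xi)$, with $\Gamma_1,\Gamma_2$ positive diagonal. By (11), $T$ is injective, and its Jacobian is at least $\prod_j(\varphi_j')^\lambda(\chi_j')^{1-\lambda}$.

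Let $\Xi_r$ consist of the $n\times d$ arrays with column ranks $r$ whose $(i,j)$ entry lies in $(k-1,k)$ whenever $r_{ij}$ is in block $k$ of column $j$. Its volume is the product of $1/n_k!$ over all blocks and columns. Let $\mathcal W_r$ be its image when $T$ is applied to each row. The sets $\Xi_r$ are disjoint, so the sets $\mathcal W_r$ are disjoint. By (13),
$$\operatorname{vol}(\mathcal W_r)\ge e^{dn-Cn\eta}\,G(U)^\lambda G(V)^{1-\lambda}.$$

If $\bar W\in\mathcal W_r$, each row of $(\bar W-W)K^{1/2}$ has norm at most $6\sqrt d\,\eta$. Using $(x+y)^2\le(1+\eta)(x^2+y^2/\eta)$, we get
$$Q_K(\bar W)/(1+\eta)\le Q_K(W)+36dn\eta.$$
The integral of $\exp[-Q_K/\{2(1+\eta)\}]$ over $\mathbb R^{n\times d}$ equals $\{2\pi(1+\eta)\}^{dn/2}(\det K)^{-n/2}$. It is at least the sum of the integrals over the sets $\mathcal W_r$. The last two displays now give the lemma. ∎

The second assertion of the next lemma is a version, for the scores $a$, of Theorem 2.1 in [22]. The proof uses the same coupling of scores with latent data.

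**Lemma 3.** *Let $x^\uparrow$ be a centred and sorted standard normal sample of size $n$. Then $E\exp(\|x^\uparrow-a\|^2/2)\le n^C$. If $\rho^o$ is the oracle correlation of a pair, then for $y\ge0$,*
$$P\{|\check\rho-\rho^o|>C(y+\log n)/n\}\le6e^{-y}.$$

*Proof.* Let $x^*$ be the centred increasing vector with independent exponential spacings of means $\Delta_i(a)$. By (10), the density of $x^\uparrow$ relative to the law of $x^*$ is proportional to $e^{-\|x-a\|^2/2}$. By Jensen's inequality,
$$Ee^{\|x^\uparrow-a\|^2/2}=\frac1{Ee^{-\|x^*-a\|^2/2}}\le\exp\Big\{\frac12\sum_{i=1}^m\frac{i(n-i)}n\Delta_i(a)^2\Big\}.$$

Put $g_i=\sum_{k>i}a_k$. Then $g_0=g_n=0$ and $g_i\le\sqrt n\|a\|\le n$. By (9), $\Delta_i(a)=1/g_i$, so
$$g_{i+1}-2g_i+g_{i-1}=-1/g_i\le-1/n.$$
Thus $g_i-i(n-i)/(2n)$ is concave and vanishes at both ends, which gives $g_i\ge i(n-i)/(2n)$. The exponent above is therefore at most $C\log n$.

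Now let $x_1,x_2$ be the centred latent columns scaled to unit length, and let $e_j=(V_r)_{\cdot j}/\sqrt m-x_j$. Each $\|e_j\|$ is at most $2\|x^\uparrow-a\|/\sqrt m$ for the corresponding column. Hence $\|e_j\|^2\le C(y+\log n)/n$ with probability at least $1-e^{-y}$. We have
$$\check\rho-\rho^o=e_1'x_2+e_2'x_1+e_1'e_2,\qquad e_j'x_j=-\|e_j\|^2/2.$$
Write $x_2=\rho^ox_1+\{1-(\rho^o)^2\}^{1/2}w$. Given the first column, $w$ is uniform on the unit sphere of an $(n-2)$-dimensional space. So $|e_1'w|\le\|e_1\|\sqrt{2y/(n-2)}$ with probability at least $1-2e^{-y}$. Treat $e_2'x_1$ in the same way and combine the bounds. ∎

**Lemma 4.** *Let $z=\operatorname{artanh}\rho^o$. For all $\theta$, all $t\ge0$ and either sign,*
$$c\,e^{-(n-1)\psi(t+n^{-1/2})}\le P_\theta\{\pm(z-\theta)\ge t\}\le C\,e^{-(n-2)\psi(t)}.$$

*Proof.* In Hotelling's form [13], the density of $z$ is
$$\frac{(n-2)\Gamma(n-1)}{\sqrt{2\pi}\,\Gamma(n-\frac12)}\Big(\frac{\cosh z}{\cosh\theta}\Big)^{1/2}\frac{{}_2F_1\big(\frac12,\frac12;n-\frac12;\frac{1+\tanh\theta\tanh z}2\big)}{\cosh^{n-3/2}(z-\theta)}.$$
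The leading constant is of order $\sqrt n$, and the hypergeometric factor lies in $[1,C]$. The ratio $\cosh z/\cosh\theta$ and its reciprocal are at most $2\cosh(z-\theta)$. So the density of $z-\theta$ at $u$ lies between $c\sqrt n\,e^{-(n-1)\psi(u)}$ and $C\sqrt n\,e^{-(n-2)\psi(u)}$. Integrate, using superadditivity of $\psi$ for the upper bound. ∎

### A.1 Proof of inequality (7)

By continuity we may assume $|t|<\Theta$. Write $\alpha=\alpha_t$ and $\beta=\beta_t$, and take
$$K=A_t,\qquad N=\alpha A_{\Theta-t},\qquad I-N=\beta A_{-\Theta-t}.$$
Both $N$ and $I-N$ are symmetric and positive definite, so $\|2N-I\|\le1$. The two diagonal entries of $N$ are equal. These matrices commute, so $NKN\preceq KN=\alpha A_\Theta$. We may therefore take $b_1^2=\alpha e^\Theta$ and, likewise, $b_2^2=\beta e^\Theta$. Both are at most $n$.

Let $U$ and $V$ be the minimizers defining $D_\Theta(r)$ and $D_{-\Theta}(r)$, each multiplied by $(2m/\ell_t)^{1/2}$. Then
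$$G(U)=G(V)=(2m/\ell_t)^m,\qquad\alpha Q_{A_\Theta}(U)+\beta Q_{A_{-\Theta}}(V)=2m.$$
Since $A_{\pm\Theta}\succeq e^{-\Theta}I$, the norm conditions of Lemma 2 hold with $L=e^\Theta$.

We have $WK=\alpha UA_\Theta+\beta VA_{-\Theta}$. Expanding the squares gives
$$Q_K(W)=2m-\alpha Q_{A_\Theta}(U-W)-\beta Q_{A_{-\Theta}}(V-W)\le2m.$$
As $\det K=1$, Lemma 2 gives $\sum_r\omega^{2m}(2m/\ell_t)^me^{-m}\le e^{Cn\eta}$. This is (7). ∎

### A.2 Proof of Theorem 2(b)

Here $\delta\to0$, $\sqrt n\,\delta\to\infty$ and $\eta=o(\delta^2)$. By (2) and Markov's inequality, uniformly in $u\ge\delta/2$ and $|\theta|\le\Theta$,
$$P_\theta(|\hat\theta-\theta|\ge u)\le e^{-(1-o(1))n\psi(u)}.\tag{14}$$
We consider three ranges of $t$.

(i) If $t\le n^{-1/2}$, then (3) is trivial for $C\ge e^{1/2}$.

(ii) If $t\ge\sqrt\delta$, use $|\tilde\theta-\hat\theta|\le\delta$ and apply (14) with $u=t-\delta\ge(1-\sqrt\delta)t$.

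(iii) If $n^{-1/2}<t<\sqrt\delta$, then $|\theta|\le2B$. By the definition of the median, $|\tilde\theta-\theta|\ge t$ implies
$$|\hat\theta-\theta|\ge t+\delta\quad\text{or}\quad|\operatorname{artanh}\check\rho-\theta|\ge t.$$
The first event is covered by (14). For the second, Lemma 3 with $y=nt^2$ gives $|\check\rho-\rho^o|=o(t)$, uniformly, outside an event of probability at most $6e^{-nt^2}$. If also $|z-\theta|\le(1-\varepsilon/4)t$, then $|\operatorname{artanh}\check\rho-\theta|<t$ for large $n$, because $\theta$ is bounded. By Lemma 4, the condition on $z$ fails with probability at most $Ce^{-(1-\varepsilon)n\psi(t)}$. This proves (3).

For fixed $\theta$, (14) and Lemmas 3 and 4 show that $\tilde\theta=\operatorname{artanh}\check\rho$ with probability tending to one. They also give $\tilde\theta-z=O_P(\log n/n)$. The classical limit $\sqrt n(z-\theta)\to N(0,1)$ completes the proof. ∎

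### A.3 Proof of Theorem 3

Note that $n\psi(h_1)=2\log p$, $n\psi(h_2)=\log s$ and $\sqrt n\,h_1\to\infty$.

(a) Put $\theta=(1-\varepsilon)(h_1+h_2)$. Choose a matching of $s$ disjoint pairs uniformly at random. Give these pairs correlation $\tanh\theta$, and set all other correlations to zero. Multiply the columns of the normal sample by independent scales whose logarithms are uniform on $[-L,L]$.

As $L\to\infty$ with $n,p$ fixed, the column norms become independent, in total variation, of the matching and the column directions. So the minimax error is at least the Bayes error based on the directions alone.

For a matched pair whose directions have cosine $x$, the likelihood is proportional to
$$\int_0^\infty\!\!\int_0^\infty(uv)^{n-1}e^{-(u^2+v^2)/2+uvx\tanh\theta}\,du\,dv,$$
which is strictly increasing in $x$. Suppose some matched pair has a smaller cosine than some pair of unmatched columns. Exchanging these two pairs increases the posterior probability, so the Bayes rule errs. We show that this happens with probability tending to one.

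Each cosine is distributed as a Pearson correlation from $n+1$ observations, so Lemma 4 applies to its Fisher transform $z$. Put $t=(1-\varepsilon/2)h_1$. A pair of unmatched columns has $z>t$ with probability at least $cp^{-2+\varepsilon/2}$. There are at least $cp^2$ such pairs, and their cosines are pairwise independent by rotation invariance. By Chebyshev's inequality, one of them has $z>t$ with probability tending to one.

For the matched pairs, $\theta-t=(1-\varepsilon)h_2-\varepsilon h_1/2$. If $h_2\le\varepsilon h_1/4$, then $t-\theta\ge\varepsilon h_1/4$, and any given matched pair has $z<t$ with probability tending to one. Otherwise $\sqrt n\,h_2\to\infty$ and $s\to\infty$. The $s$ matched pairs are independent, and each has $z<t$ with probability at least $cs^{-1+\varepsilon/2}$. Again one of them has $z<t$ with probability tending to one.

(b) We first show that $\tilde\theta$ is stochastically increasing in $\theta$. Use the representation $(Z_i,Z_i\sinh\theta+\xi_i)$. As $\theta$ grows, the second ranking changes by adjacent transpositions, each of which makes a discordant pair concordant. For any fixed increasing scores, such a step increases $\sum u_iv_i$. It therefore decreases $D^+$ and increases $D^-$ and $\check\rho$, so it cannot decrease $\tilde\theta$. The case $\rho=1$ is included as a limit. Also, $\tilde\theta$ changes sign when one variable does.

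It thus suffices to bound the probability of missing a pair whose parameter is $\theta_1=(1+\varepsilon)(h_1+h_2)$. The assumption on $p^2s$ gives $\theta_1\le(1-\varepsilon^2)\log n+3\le\Theta$ for large $n$. The distance from $\theta_1$ to the threshold is
$$t=\varepsilon h_1/2+(1+\varepsilon)h_2\ge\varepsilon\theta_1/4,$$
and $n\psi(t)\ge(\varepsilon^2/2)\log p+(1+\varepsilon)\log s$.

Choose $\varepsilon'>0$ with $(1-\varepsilon')(1+\varepsilon/2)>1$. Apply (3) with $\varepsilon'$ and $B=4/\varepsilon$, at $\theta=0$ and at $\theta=\theta_1$. The union bound gives
$$P(\hat{\mathcal A}\ne\mathcal A)\le Cp^{2-2(1-\varepsilon')(1+\varepsilon/2)}+Cs^{1-(1-\varepsilon')(1+\varepsilon)}p^{-(1-\varepsilon')\varepsilon^2/2}\to0.\qquad∎$$

### A.4 Proof of Theorem 4

(a) Put $\zeta=1/(16\kappa^3)$, $\nu=1/(4\kappa)$ and $\Lambda=\{\Psi_\Sigma\le\zeta^2/8\}$. We bound the probabilities inside and outside $\Lambda$ separately.

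Fix $R\in\Lambda$, and let $\Omega$ attain the minimum in (8). Stationarity in $\Gamma$ shows that $R\Omega$ has unit diagonal. Each eigenvalue $\mu$ of $H=R^{1/2}\Omega R^{1/2}$ satisfies $\mu-1-\log\mu\le\zeta^2/4$, so $\|H-I\|\le\zeta$. Hence
$$(1-\zeta)\Omega^{-1}\preceq R\preceq(1+\zeta)\Omega^{-1}.$$
Comparing diagonals gives $\|\Gamma^2-I\|\le\zeta$. The eigenvalues of $R$ therefore lie in $[1/(2\kappa),2\kappa]$.

Take $K=R^{-1}$ and $N=R(\Omega-\nu I)$. The diagonal entries of $N$ equal $1-\nu$, and
$$\|2N-I\|\le\|I-2\nu R\|+2\|R\Omega-I\|\le1-\frac1{4\kappa^2}+4\kappa\zeta=1.$$
Also $0\preceq H-\nu R\preceq I$, so $(H-\nu R)^2\preceq H$. Equivalently, $N'KN\preceq\Omega$.

For each $r$, let $U$ be the maximizer in Lemma 1 for $A=\Omega$. Let $V=V_r$, which is the maximizer for $A=I$. Put $Y=U-V$, so that $W=V+YN'$. Since $KN=\Omega-\nu I$ and $N'KN\preceq\Omega$,
$$Q_K(W)\le Q_K(V)+Q_\Omega(U)-Q_\Omega(V)-2\nu\operatorname{tr}(VY').$$
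By (9) and $\log x\le x-1$, we have $\log G(U)-\log G(V)\le\operatorname{tr}(VY')$. Combining the two inequalities gives
$$G(U)^{1-\nu}G(V)^\nu e^{-Q_K(W)/2}\ge G(U)e^{-Q_\Omega(U)/2}\exp\big[\tfrac m2\operatorname{tr}\{(\Omega-K)\check R\}\big].$$

Lemma 2 applies with $b_1=b_2=\|K\|^{1/2}$ and a constant $L$, because $Q_\Omega(U)=\|V\|_F^2=dm$. With Lemma 1 and $\det R\le1$, it yields
$$E\exp\big[\tfrac m2\operatorname{tr}\{(\Omega-R^{-1})\check R\}\big]\le\det(\Omega R)^{m/2}e^{o(n)}.$$
By Markov's inequality, for any $\varepsilon>0$ some neighbourhood of $R$ contains $\check R$ with probability at most $\exp\{-n\Psi_\Sigma(R)+n\varepsilon+o(n)\}$. A finite cover of the compact set $F\cap\Lambda$ gives the required bound for that set.

It remains to show that $P(\check R\notin\Lambda)\le e^{-c_\kappa n+o(n)}$. Taking $\Gamma=I$ in (8), we find $\varepsilon_1\in(0,1)$, depending only on $\kappa$, such that $\|R-\Sigma\|_F\le2\varepsilon_1$ implies $R\in\Lambda$. Let $Z$ be the centred latent sample, and let $S=Z'Z/m$.

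The Cramér rate function of $S$ is $\frac12\sum_j(\mu_j-1-\log\mu_j)$, where the $\mu_j$ are the eigenvalues of $\Sigma^{-1}S$. It is at least $c\min(1,\kappa^{-2}\|S-\Sigma\|_F^2)$. Next, $\|V_r-Z\|_F$ is a 1-Lipschitz function of $Z$, since sorting is a contraction. Its mean is $O(\sqrt{d\log n})$ by Lemma 3, so Gaussian concentration gives
$$P(\|V_r-Z\|_F>\varepsilon_2\sqrt m)\le e^{-n\varepsilon_2^2/(2\kappa)+o(n)}.$$
Choose $\varepsilon_2>0$ with $2\sqrt{\kappa+1}\,\varepsilon_2+\varepsilon_2^2=\varepsilon_1$. Outside an event of probability at most $e^{-c_\kappa n+o(n)}$, both $\|S-\Sigma\|_F$ and $\|\check R-S\|_F$ are at most $\varepsilon_1$. This proves (a).

(b) Take a small $\beta>0$ and $0<\tau\le\sqrt\beta$. Put $\mu_0=1/2$ and $\mu_1=(1+\beta)/2$. For $Z\sim N_3(0,I)$, let $\Sigma_i$ be the correlation matrix of
$$X^{(i)}=(Z_1,\ Z_1+\tau Z_2,\ Z_1+\mu_i\tau Z_2+\tau^2Z_3).$$
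With $\phi$ the standard normal density, $X^{(i)}$ has density
$$q_i(x)=\tau^{-3}\phi(x_1)\,\phi\Big(\frac{x_2-x_1}\tau\Big)\,\phi\Big(\frac{x_3-(1-\mu_i)x_1-\mu_ix_2}{\tau^2}\Big).$$

Put $L=\tau/\sqrt\beta\le1$. For $k\in\mathbb Z$, call $\{x:|x-kL|\le(1/2-\beta)L\}$ the $k$th core. On this core define
$$T_1(x)=kL+\frac{x-kL}{1-\beta},\qquad T_2(x)=kL+\frac{x-kL}{1+\beta},$$
and interpolate linearly between cores. Both maps are increasing bijections of $\mathbb R$. On the cores, $|T_j(x)-x|\le\tau\sqrt\beta/2$. Let $P_0$ and $P_1$ have densities
$$p_0=q_0,\qquad p_1(x)=q_1(T_1(x_1),T_2(x_2),x_3)\,T_1'(x_1)T_2'(x_2).$$
These laws obey (1) with $\Sigma_0$ and $\Sigma_1$.

Under $P_0$, consider the event
$$|Z_1|,|Z_2|\le\beta^{-1/4},\qquad\operatorname{dist}(Z_1,L\mathbb Z)\le(1/2-2\beta^{1/4})L.$$
It has probability at least $1-C\beta^{1/4}$, because $Z_1/L$ modulo one has density at most $2$. On this event $x_1$ and $x_2$ lie in the same core, so
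$$(1-\mu_1)T_1(x_1)+\mu_1T_2(x_2)=(x_1+x_2)/2.$$
The third argument of $\phi$ is therefore the same in $p_1$ as in $p_0$. The first two arguments differ by at most $\sqrt\beta$, and $T_1'T_2'\ge1$. Hence $p_1\ge e^{-C\beta^{1/4}}p_0$ on this event. The total variation distance is thus at most $C\beta^{1/4}$, uniformly in $\tau$. Fix $\beta$ so that this is at most $\varepsilon$.

Finally, suppose $\Psi_{\Sigma_i}(R)\le M$. Then $R$ is the correlation matrix of $X^{(i)}$ when $Z$ is given some covariance $S$ with $\operatorname{tr}S-\log\det S-3\le2M$. These $S$ form a compact set of positive definite matrices that does not depend on $\tau$. Put $v=(S_{11}S_{22}-S_{12}^2)/S_{11}^2$. As $\tau\to0$, uniformly on this set,
$$1-R_{12}\sim\tau^2v/2,\qquad1-R_{13}\sim\mu_i^2\tau^2v/2.$$
So $(1-R_{13})/(1-R_{12})\to\mu_i^2$ uniformly on the $i$th level set. Since $\mu_0^2\ne\mu_1^2$, the two level sets are disjoint for small $\tau$. ∎
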